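\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Short Proof of Level-Dependent Certification for Discrete-Time Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Lipschitz system and a Lipschitz candidate barrier function, the barrier inequality can be certified from samples. Mulagaleti and Del Prete showed that, if the decay rate is relaxed, the samples may thin out towards the interior of the zero sublevel set. We prove their theorem at full strength from one identity and one Lipschitz inequality. This shortens their argument, although the underlying Lipschitz principle is the same and is classical. The same inequality gives a direct treatment of their probabilistic certificate, with no empirical Bernstein bound and no inscribed-ball lemma. That certificate is false as originally stated. We prove a corrected version for independent uniform samples, a positive margin and sampling regions of finite volume, in which one either samples an additional outer layer or certifies the inequality on a smaller sublevel set.
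\end{abstract}

\section{Introduction}
A controlled system is safe if its state can be kept away from a forbidden region for all time, and control invariant (CI) sets are the usual evidence of this property~\cite{BM}. Control Barrier Functions (CBFs) describe such sets through a scalar inequality, in continuous time~\cite{Ames} as well as in discrete time~\cite{AS}. When a candidate CBF is learned from data, the inequality is known only at samples and must be extended to the states between them.

Lipschitz continuity provides such an extension, since an inequality that holds with a margin at one point holds on a ball around it. This principle underlies the covering methods of global optimization~\cite{Evt,Piy,Shu}. In~\cite[Thm.~III.4]{BL}, it was used with sample-dependent radii to verify Lyapunov inequalities. For continuous-time CBFs, a one-line version appears in~\cite[Prop.~3.3]{Robey}, and a grid refinement scheme in~\cite{TD}. In~\cite{Boffi}, the sampling error was absorbed by relaxing the decay rate. Mulagaleti and Del Prete~\cite{MD} developed these ideas for discrete-time CBFs. Their main theorem~\cite[Prop.~2]{MD} cuts the zero sublevel set into segments and assigns each segment a sampling resolution that depends on its level. They also state a probabilistic counterpart~\cite[Prop.~9]{MD}.

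We give a shorter proof of the main theorem. The observation is that the quantity tested at a sample \emph{equals} the Lipschitz upper bound for the relaxed barrier residual on a certain ball. A single inequality therefore certifies that ball, and the segments play no part in the estimate. The extent of this gain is limited. The proof in~\cite{MD}, the only one we know, is already a four-line computation, and our Lipschitz step is no simpler than the generic one in~\cite{Robey}. For the main theorem we thus obtain a more economical form of the same argument, and we have not found a different, more elementary mechanism.

The gain is larger for the probabilistic counterpart. Its derivation in~\cite{MD} passes through three auxiliary propositions and imports results from~\cite{MP} and~\cite{Boffi}. We instead fix one violating state and bound the probability that no sample lands near it. This device is standard for random search~\cite[Prop.~30]{MV} and is closely related to scenario bounds~\cite{ESL}. We also show that the statement in~\cite{MD} needs a correction at the boundary of the sampled region, and it is the corrected statement that we prove.

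\section{Problem Statement}
Consider a system $x^+=\mathbf{f}(x,u)$ on $\R^n$ with a feedback $u(x)$ that respects the input constraints. The closed loop is
\begin{equation}
x^+=f(x):=\mathbf{f}(x,u(x)).
\end{equation}
Let $h:\R^n\to\R$ be a candidate barrier function, and write $S(b):=\{x:h(x)\le b\}$. Let $L_f$ and $L_h$ be Lipschitz bounds for $f$ and $h$ in the Euclidean norm. Fix rates $0\le\alpha\le\bar\alpha\le1$ and a margin $\delta\ge0$. The property to be certified is
\begin{equation}\label{eq:goal}
g(x):=h(f(x))-(1-\bar\alpha)h(x)\le0,\quad\forall x\in S(0).
\end{equation}
It implies $f(S(0))\subseteq S(0)$, so that $S(0)$ is a CI set whenever it avoids the unsafe states. Samples are checked with the rate $\alpha$.

\begin{definition}
A state $z$ \emph{passes} if
\begin{equation}\label{eq:test}
h(f(z))-(1-\alpha)h(z)+\delta\le0,
\end{equation}
and \emph{fails} otherwise.
\end{definition}

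As in~\cite{MD}, take levels $\min h=\gamma_0<\dots<\gamma_q=0$ and sample sets $\mathcal{D}_i\subseteq C_i$, where the segments
\begin{equation}\label{eq:segments}
C_i:=\{x:\gamma_{i-1}\le h(x)\le\gamma_i\},\quad i=1,\dots,q,
\end{equation}
cover $S(0)$.

\begin{problem}
Determine how dense the sets $\mathcal{D}_i$ should be for~\eqref{eq:goal} to hold whenever all samples pass.
\end{problem}

\section{Verification problem}
Set $L:=L_hL_f+(1-\bar\alpha)L_h$, and define the nonincreasing function
\begin{equation}\label{eq:zeta}
\zeta(\gamma):=\frac{\delta-(\bar\alpha-\alpha)\gamma}{L},\qquad\gamma\in\R.
\end{equation}
For $\gamma\le0$, this is the resolution bound of~\cite{MD}. Here, as there, $L>0$ is needed for the bound to be defined.

\subsection{Verification framework}
Part $(ii)$ of the next result is the main theorem of~\cite{MD}, with the same hypotheses and constants.

\begin{proposition}\label{prop:main}
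$(i)$ If $z$ passes and $\|x-z\|\le\zeta(h(z))$, then $g(x)\le0$.

$(ii)$ Suppose that, for each $i$, every point of $C_i$ is within distance $\epsilon_i\le\zeta(\gamma_i)$ of a point of $\mathcal{D}_i$. If all samples pass, then~\eqref{eq:goal} holds.
\end{proposition}
\begin{proof}
The function $g=h\circ f-(1-\bar\alpha)h$ is $L$-Lipschitz, so under the hypotheses of $(i)$,
\begin{align*}
g(x)&\le g(z)+L\zeta(h(z))\\
&=h(f(z))-(1-\alpha)h(z)+\delta\le0 .
\end{align*}
Part $(ii)$ is a special case, since $\epsilon_i\le\zeta(\gamma_i)\le\zeta(h(z))$ for $z\in\mathcal{D}_i$.
\end{proof}

By $(i)$, any passing samples whose balls cover $S(0)$ form a certificate. No levels need to be selected, and a sample may certify states outside its own segment. Note also that $(ii)$ uses the Lipschitz bound on $f$ only between points of $S(0)$.

\begin{remark}
The radius in $(i)$ cannot be enlarged at any level $\gamma\le0$. On $\R$, take $h(y)=\gamma+L_hy$ and $f(y)=-L_fy-(\alpha\gamma+\delta)/L_h$. Then $z=0$ passes and $h(z)=\gamma$. For any $d>\zeta(\gamma)$, the state $-d\in S(0)$ has $g(-d)=L(d-\zeta(\gamma))>0$. Replacing $h$ by $\max\{h,-M\}$ with $M$ large preserves these values and makes $\min h$ exist.
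\end{remark}

\subsection{Sample complexity bounds}
Now let $\mathcal{D}_i$ consist of $N_i$ uniform samples from $C_i$. All samples are independent, and $f$, $h$ and the levels are fixed before they are drawn. A certificate has \emph{confidence} $1-\theta$ if, whenever the certified property is false, the probability that all samples pass is at most $\theta$. We write $\vol$ for Lebesgue measure and $V$ for the volume of the unit ball in $\R^n$.

According to~\cite[Prop.~9]{MD}, property~\eqref{eq:goal} is certified with confidence $(1-\theta)^q$ if, for all $i$,
\begin{equation}\label{eq:old}
N_i\ge1+\frac73\ln\Big(\frac2\theta\Big)\frac{\vol(C_i)}{V\zeta(\gamma_i)^n}.
\end{equation}
This does not hold without a further hypothesis.

\begin{example}\label{ex}
Let $n=q=1$, $\alpha=\bar\alpha=1$, $\delta=1/2$, and
\[
f(x)=x/2,\qquad h(x)=\min\{|x|-1,\ |x-4|-\eta\},
\]
with $0<\eta\le1/2$. The bounds $L_f=L_h=1$ are valid and give $\zeta\equiv1/2$. Since $C_1=[-1,1]\cup[4-\eta,4+\eta]$, any fixed $N_1\ge1+7\ln(2/\theta)$ satisfies~\eqref{eq:old} for all such $\eta$. Every point of $[-1,1]$ passes. Hence all samples pass with probability at least $(1+\eta)^{-N_1}$, which tends to $1$ as $\eta\to0$. Yet $4\in S(0)$ and $g(4)=h(2)=1$.
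\end{example}

The step that breaks is~\cite[Prop.~6$(i)$]{MD}. The failing points of $C_1$ contain no ball of radius larger than $\eta$, but they are far from the passing points of $C_1$. The remedy is to leave a gap between the certified set and the boundary of the sampled region, as is done for Lyapunov functions in~\cite{Boffi}. We therefore allow the top level to have either sign.

\begin{proposition}\label{prop:prob}
Let $\theta\in(0,1)$ and $\min h=\gamma_0<\dots<\gamma_m$, with $\zeta(\gamma_m)>0$ and $\vol(S(\gamma_m))<\infty$. Define $C_1,\dots,C_m$ as in~\eqref{eq:segments}, and sample them independently and uniformly with
\begin{equation}\label{eq:new}
N_i\ge c\ln\Big(\frac1\theta\Big)\frac{\vol(C_i)}{V\zeta(\gamma_i)^n},\quad
c:=\frac{L_f+1-\alpha}{L_f+1-\bar\alpha}.
\end{equation}
If $g(x)>0$ for some $x\in S(\gamma_m-L_h\zeta(\gamma_m))$, then all samples pass with probability at most $\theta$.
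\end{proposition}
\begin{proof}
The continuous function $h$ takes every value in $[\gamma_0,\gamma_m]$, so each $C_i$ has positive volume and the sampling is well defined. Fix a state $x$ as in the statement, and put
\[
\rho:=\zeta\circ h,\qquad F:=\{z:\|z-x\|\le\rho(z)\}.
\]
By Proposition~\ref{prop:main}$(i)$, every point of $F$ fails. Moreover, $F\subseteq S(\gamma_m)$. Indeed, a point $z\in F$ with $h(z)>\gamma_m$ would satisfy $\|z-x\|\le\zeta(\gamma_m)$, which gives the contradiction $h(z)\le h(x)+L_h\zeta(\gamma_m)\le\gamma_m$. In particular, $\rho\ge\zeta(\gamma_m)>0$ on $F$. We claim that
\begin{equation}\label{eq:integral}
\int_F\rho(z)^{-n}\,dz\ge V/c .
\end{equation}

For a unit vector $e$, let $p(t):=\rho(x+te)$. This function has Lipschitz bound $(\bar\alpha-\alpha)L_h/L=c-1$. Since $p(0)>0$ and $p\le\zeta(\gamma_0)$, there is a first $\tau>0$ with $p(\tau)=\tau$. For $t\in[0,\tau]$, the point $x+te$ lies in $F$, and the Lipschitz function $s(t):=t/p(t)$ goes from $0$ to $1$ within $[0,1]$. Almost everywhere, $s'=(1-sp')/p\le c/p$. Therefore
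\[
\frac1n=\int_0^\tau s^{n-1}s'\,dt\le c\int_0^\tau\frac{t^{n-1}}{p(t)^n}\,dt .
\]
The unit sphere has measure $nV$, so polar coordinates centered at $x$ give~\eqref{eq:integral}.

A sample from $C_i$ lands in $F$ with probability $\pi_i:=\vol(F\cap C_i)/\vol(C_i)$. The segments cover $F$, and $\rho\ge\zeta(\gamma_i)$ on $C_i$. Thus~\eqref{eq:new} and~\eqref{eq:integral} yield
\[
\sum_iN_i\pi_i\ge\frac{c\ln(1/\theta)}{V}\int_F\rho(z)^{-n}\,dz\ge\ln(1/\theta).
\]
All samples miss $F$ with probability $\prod_i(1-\pi_i)^{N_i}\le\exp(-\sum_iN_i\pi_i)\le\theta$.
\end{proof}

Integrals of the type~\eqref{eq:integral} also govern the cost of certified Lipschitz optimization~\cite{BCG}. The confidence in Proposition~\ref{prop:prob} does not deteriorate with the number of segments. Furthermore, if $L_f\ge3/4$, then $c\le1+1/L_f\le7/3$, so that~\eqref{eq:old} implies~\eqref{eq:new} on each segment.

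\subsection{Certification algorithm}
Given valid bounds $L_f$ and $L_h$, one builds the samples in one of the following ways and accepts $h$ if all of them pass. The last two options require $\delta>0$ and a sampled region of finite volume.
\begin{enumerate}
\item Choose samples $z$ whose balls of radius $\zeta(h(z))$ cover $S(0)$. Acceptance proves~\eqref{eq:goal}.
\item Sample $C_1,\dots,C_q$ according to~\eqref{eq:new}. By Proposition~\ref{prop:prob} with $m=q$, this certifies $g\le0$ on $S(-\delta/(L_f+1-\bar\alpha))$ with confidence $1-\theta$. It does not by itself certify invariance.
\item Add the level $\gamma_{q+1}:=\delta/(L_f+1-\alpha)$, and sample $C_1,\dots,C_{q+1}$ according to~\eqref{eq:new}. Substitution in~\eqref{eq:zeta} gives $L_h\zeta(\gamma_{q+1})=\gamma_{q+1}$. Hence Proposition~\ref{prop:prob} with $m=q+1$ certifies~\eqref{eq:goal} on all of $S(0)$ with confidence $1-\theta$.
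\end{enumerate}
The third option tests states outside $S(0)$, which is an additional demand on the candidate. Example~\ref{ex} shows that these tests cannot simply be omitted.

\section{Numerical results}
We evaluate the formulas at the parameters reported for the example in~\cite{MD}, namely $\alpha=0.2$, $\delta=0.01$ and $L_f=1.4325$. We have not rerun that experiment or validated its estimate of $L_f$. Table~\ref{tab} lists the coefficient of $\vol(C_i)/(V\zeta(\gamma_i)^n)$ in the two sample bounds. The outer segment needed for the third option is $\{x:0\le h(x)\le\gamma_{q+1}\}$ with $\gamma_{q+1}\approx0.0045$. Its samples come in addition to those in $S(0)$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$\bar\alpha$ & $c$ & Bound~\eqref{eq:new} & Bound~\eqref{eq:old}\\
\hline
$0.4$ & $1.10$ & $5.06$ & $12.36$\\
$0.6$ & $1.22$ & $5.61$ & $12.36$\\
$0.8$ & $1.37$ & $6.30$ & $12.36$\\
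\hline
\end{tabular}
\caption{Per-segment coefficients for $\theta=0.01$.}
\label{tab}
\end{table}

\section{Conclusions}
The level-dependent certification theorem of~\cite{MD} reduces to one Lipschitz inequality once the sample test is written as $g(z)+L\zeta(h(z))\le0$. Read from a passing sample, this inequality gives a certified ball whose radius cannot be improved in general. Read from a violating state, it gives a region in which every sample fails, and hence a probabilistic certificate when the sampled region extends far enough beyond the certified set. Both certificates require valid Lipschitz bounds, and the sample counts remain exponential in the state dimension.

\end{document}
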